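# Limits of Plug-In Estimation for Functionals of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $F(P)=\sum_i f_i(p(i))$ be a functional of a distribution on a countable alphabet, with continuous nonnegative summands. Antos and Kontoyiannis proved that its plug-in estimate from an i.i.d. sample converges almost surely if it is asymptotically unbiased and the $f_i$ are uniformly Hölder of order greater than $1/2$. We determine how far this can be taken. First we give a necessary and sufficient condition for universal consistency in probability. Next we show that a common modulus of continuity of order $1/\log(1/\delta)$ turns convergence in probability into almost sure convergence, and that this threshold is exact. For every concave modulus that is not $O(1/\log(1/\delta))$, we construct a functional whose plug-in estimate converges in every $L^s$ whenever $F(P)<\infty$, yet is almost surely unbounded for a distribution with $F(P)=0$. Finally we consider the entropy under the same authors' tail condition $c_1\le p(i)\,i\log^q i\le c_2$, with $q>2$. When the constants are known and the class is nondegenerate, the minimax $L^1$ error is asymptotic to $\gamma/\log^{q-1}n$ for an explicit $\gamma$. The worst-case error of the plug-in estimate is larger by a factor of order $\log n$, and no label-invariant estimate attains a better order than the plug-in.

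**Key Words:** Functional estimation; universal consistency; Bernstein polynomials; entropy estimation; minimax lower bounds.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations from an unknown distribution $P=\{p(i)\}$ on $\mathcal X=\{1,2,\dots\}$, and let $p_n$ be the empirical distribution of the first $n$ of them. We wish to estimate an *additive functional*
$$F(P)=\sum_{i\in\mathcal X}f_i(p(i)).$$
Throughout, each $f_i:[0,1]\to[0,\infty)$ is continuous, and $F$ is finite for at least one distribution. We call $F$ *symmetric* if all the $f_i$ equal one function $f$, in which case $f(0)=0$. The *plug-in estimate* $\widehat F_n=F(p_n)$ is *weakly* (*strongly*) *universally consistent* if, for every $P$, it tends to $F(P)$ in probability (almost surely).

Antos and Kontoyiannis [1, Theorem 2] proved that $\widehat F_n\to F(P)$ almost surely (a.s.), and in $L^2$ when $F(P)<\infty$, under two assumptions. One is that
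$$\left|f_i\!\left(\tfrac{j+1}{n}\right)-f_i\!\left(\tfrac jn\right)\right|\le Kn^{-\alpha}\qquad\text{for all } i \text{ and } 0\le j<n,\tag{1}$$
with $\alpha>1/2$. The other is that
$$\limsup_{n\to\infty}\mathbf E\widehat F_n\le F(P).\tag{2}$$
[They also apply a continuous increasing function to the sum. We take this function to be the identity.]

Our first question is which functionals have a universally consistent plug-in estimate. We answer it completely for weak consistency. In the symmetric case the condition is that the Bernstein polynomials of $f$ are all bounded by one multiple of $f(x)+x$.

Our second question is how much smoothness almost sure convergence requires. For some estimates, such as kernel density estimates in $L^1$, weak and strong consistency coincide [6]. Here they do not. The exponent $1/2$ in (1) plays no role, however: the dividing line is the modulus of continuity $1/\log(1/\delta)$.

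Our third question concerns rates for the entropy $H(P)=-\sum_ip(i)\log_2p(i)$. When $p(i)$ lies between two multiples of $1/(i\log^qi)$, the plug-in estimate has bias $\Omega(1/\log^{q-1}n)$ [1, Corollary 5(b)]. We show that no estimate has error of smaller order throughout this class, that a different estimate attains this order, and we find the best constant. (Here $\log$ is the natural logarithm.)

Later work on plug-in estimates of general additive functionals on countable alphabets has mostly concerned normal approximation, under smoothness or tail assumptions [9][18]. The link between plug-in bias and Bernstein polynomials is well known [14]. We know of no earlier necessary and sufficient condition for universal consistency in this setting, and of no example separating weak from strong consistency. Earlier work on rates for the entropy is discussed in Section 4.

Section 2 treats weak consistency. Section 3 establishes the threshold for strong consistency and contains the main construction. Section 4 is devoted to the entropy. All lemmas are proved in the Appendix.

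## 2 Weak Consistency of the Plug-In Estimates

The $n$th Bernstein polynomial of a function $f$ is
$$B_nf(x)=\sum_{j=0}^nf(j/n)\binom njx^j(1-x)^{n-j}.$$
Write $\bar f_i=\min\{f_i,1\}$. For integers $M\ge1$ let
$$\Delta_n(M)=\sum_{i>M}\ \max_{0\le x\le1}\Big[B_n\bar f_i(x)-M\big(\bar f_i(x)+x\big)\Big]_+,$$
which is nonincreasing in $M$.

**Theorem 1** *The plug-in estimate of an additive functional is weakly universally consistent if and only if*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Delta_n(M)=0.\tag{3}$$

Two lemmas are needed. The first reduces consistency to a statement about the tail sums
$$T_{n,M}=\sum_{i>M}\bar f_i(p_n(i)).$$

**Lemma 1** *For every $P$, $\liminf_n\widehat F_n\ge F(P)$ a.s. Suppose $F(P)<\infty$. Then $\widehat F_n\to F(P)$ in probability if and only if*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbf P\{T_{n,M}>\epsilon\}=0\quad\text{for all }\epsilon>0.$$
*The convergence is almost sure if $\inf_M\limsup_nT_{n,M}=0$ a.s.*

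The second is a known form of Poisson approximation; see, e.g., [7].

**Lemma 2** *Let $I\subset\mathcal X$ have probability $m<1$. Let $N=(np_n(i))_{i\in I}$, and let $N'=(N_i')_{i\in I}$ have independent Poisson entries with means $np(i)$. Then, for every set $A$,*
$$(1-m)\,\mathbf P\{N\in A\}\le\mathbf P\{N'\in A\}.$$
*In particular, the two laws are within total variation distance $m$.*

PROOF OF THEOREM 1. Assume (3). By Lemma 1 we need only consider $P$ with $F(P)<\infty$. For $M'\ge M$,
$$\mathbf ET_{n,M'}=\sum_{i>M'}B_n\bar f_i(p(i))\le\Delta_n(M)+M\sum_{i>M'}\big(\bar f_i(p(i))+p(i)\big).$$
Let $n$, $M'$ and $M$ tend to infinity in this order, and apply Markov's inequality and Lemma 1.

The converse is a gliding hump argument, of the kind used for superposition operators on sequence spaces [2]. If (3) fails, there is an $\epsilon\in(0,1)$ with $\limsup_n\Delta_n(M)>\epsilon$ for all $M$. We define integers $M_k,n_k$ and finite sets $I_k$ recursively. Take $M_k\ge2^{k+3}$ beyond all the earlier sets, and take $n_k>n_{k-1}$ with $\Delta_{n_k}(M_k)>\epsilon$. There are then a finite set $I_k\subset(M_k,\infty)$ and points $x_i$, $i\in I_k$, such that
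$$b_i:=B_{n_k}\bar f_i(x_i)>M_k\big(\bar f_i(x_i)+x_i\big),\qquad \sum_{i\in I_k}b_i>\epsilon .$$
Since each $b_i\le1$, we may discard elements until $\epsilon<\sum_{I_k}b_i\le2$. This gives
$$\sum_{i\in I_k}\big(\bar f_i(x_i)+x_i\big)\le2^{-k-2}.\tag{4}$$

Choose $P_0$ with $F(P_0)<\infty$, and $i_0\ge 1$ with $\sum_{i>i_0}p_0(i)\le1/2$. Define $p(i)=x_i$ on $\bigcup_kI_k$, and $p(i)=p_0(i)$ for all other $i>i_0$. Put the remaining mass on the symbol 1. By (4), $P$ is a distribution and $F(P)<\infty$.

In the notation of Lemma 2, with $n=n_k$, let $W'=\sum_{I_k}\bar f_i(N_i'/n)$. Its mean $\mu$ is at least $\epsilon/2$ by that lemma, and its variance is at most $\mu$. The Paley–Zygmund inequality yields
$$\mathbf P\{W'>\epsilon/4\}\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac\epsilon{12}.$$
Using Lemma 2 again, $\mathbf P\{T_{n_k,M_k}>\epsilon/4\}\ge\epsilon/12-2^{-k-2}$. Since $M_k\to\infty$, Lemma 1 shows that $\widehat F_n$ does not tend to $F(P)$ in probability. □

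**Corollary 1** *Let $F$ be symmetric.*

*(a) The plug-in estimate is weakly universally consistent if and only if, for some constant $C$,*
$$B_nf(x)\le C\big(f(x)+x\big)\qquad\text{for all }n\ge1,\ 0\le x\le1.\tag{5}$$

*(b) If $f$ is nondecreasing on $[0,x_0]$ for some $x_0\in(0,1]$, then weak and strong universal consistency are both equivalent to the existence of a constant $C'$ with*
$$\frac{f(y)}y\le C'\Big(1+\frac{f(x)}x\Big)\qquad\text{for all }0<x\le y\le1.\tag{6}$$

PROOF. Rescale so that $f\le1$. Each $\Delta_n(M)$ is either $0$ or $\infty$, so (3) says that (5) holds, with some $C$, for all large $n$. For the finitely many other $n$ use $B_nf(x)\le nx$. This proves (a).

Assume (5). Inequality (6) is trivial for $y>x_0/2$. For smaller $y$ take $n=\lfloor1/y\rfloor$, so that $y\le1/n\le2y$. Then (6) follows from
$$B_nf(x)\ge nx(1-x)^{n-1}f(1/n)\ge\frac{xf(y)}{2ey}.$$
Now assume (6) and $F(P)<\infty$. If $0<p(i)\le x_0$, then
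$$f(p_n(i))\le f(p(i))+C'p_n(i)\big(1+f(p(i))/p(i)\big).$$
For large $M$, the strong law of large numbers therefore gives $\limsup_nT_{n,M}\le(1+C')\sum_{i>M}(f(p(i))+p(i))$ a.s., and Lemma 1 applies. □

**Examples:**

*Entropy and power sums.* Part (b) covers $f(x)=-x\log_2x$ and $f(x)=x^a$ for every $a>0$.

*An oscillating power sum.* Let $f(x)=x^a\sin^2(\log x)$ with $0<a<1$. This function is Hölder of order $a$. For $x=e^{-k\pi}$ and $n=\lfloor e^{(k-1/2)\pi}\rfloor$ we have $f(x)=0$, while the term $j=1$ of $B_nf(x)$ is of order $x^a$. Hence (5) fails, and the plug-in estimate is not weakly universally consistent.

## 3 Strong Consistency of the Plug-In Estimates

### 3.1 A sufficient condition

**Theorem 2** *Suppose that $F(P)<\infty$ and $\widehat F_n\to F(P)$ in probability.*

*(a) If the $f_i$ are uniformly bounded, then $\widehat F_n\to F(P)$ in $L^s$ for every $s<\infty$.*

*(b) If for some constant $A$,*
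$$|f_i(x)-f_i(y)|\le\frac{A}{\log(2/|x-y|)}\qquad\text{for all }i\text{ and }x\ne y,\tag{7}$$
*then $\widehat F_n\to F(P)$ a.s., and in $L^s$ for every $s<\infty$.*

The proof in [1] uses bounded differences, which is where $\alpha>1/2$ enters. We use instead the fact that a sum of small nonnegative terms has a Poisson-type upper tail.

**Lemma 3** *Let $P(I)\le1/8$ and $W=\sum_{i\in I}g_i(np_n(i))$, where $0\le g_i\le b$. If $\mathbf P\{W>\eta\}\le1/8$, then with $\mu=\max\{2\eta,8b\}$,*
$$\mathbf P\{W\ge t\}\le2(e\mu/t)^{t/b}\qquad\text{for all }t>0.$$

PROOF OF THEOREM 2. Under (7), $f_i\le F(P)+A/\log2$ for all $i$. In both parts we may therefore rescale so that $f_i\le1$.

(a) By Lemma 1 there is an $M$ such that Lemma 3 applies to $W=T_{n,M}$, with $\eta=b=1$, for all large $n$. Since $\widehat F_n\le M+T_{n,M}$, every moment of $\widehat F_n$ remains bounded as $n\to\infty$. The claim follows by uniform integrability.

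(b) By the Dvoretzky–Kiefer–Wolfowitz inequality [8] and the Borel–Cantelli lemma, a.s.
$$\sup_i|p_n(i)-p(i)|\le n^{-1/3}\quad\text{for all large }n.\tag{8}$$
Let $b_n=3A/\log n$ and $W_n=\sum_{i>M}\min\{b_n,f_i(p_n(i))\}$. By (7) and (8), a.s. for all large $n$,
$$T_{n,M}\le\sum_{i>M}f_i(p(i))+W_n.$$

Given $\epsilon>0$, choose $\eta>0$ with $(2e\eta/\epsilon)^{\epsilon/(3A)}\le e^{-2}$. Then choose $M$ so that
$$\sum_{i>M}p(i)\le\tfrac18,\qquad\sum_{i>M}f_i(p(i))\le\epsilon,\qquad\limsup_n\mathbf P\{T_{n,M}>\eta\}<\tfrac18.$$
As $W_n\le T_{n,M}$ and $b_n\to0$, Lemma 3 gives, for large $n$,
$$\mathbf P\{W_n\ge\epsilon\}\le2(2e\eta/\epsilon)^{\epsilon/b_n}\le2n^{-2}.$$
Thus $\limsup_nT_{n,M}\le2\epsilon$ a.s., and Lemma 1 completes the proof. □

**Corollary 2** *If (1) holds with any $\alpha>0$, and (2) holds, then $\widehat F_n\to F(P)$ a.s. When $F(P)<\infty$ the convergence also holds in $L^s$ for every $s<\infty$.*

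PROOF. By Lemma 1 we may assume $F(P)<\infty$. The same lemma and dominated convergence give $\mathbf E[F(P)-\widehat F_n]_+\to0$, so (2) implies convergence in $L^1$. Summing (1) along dyadic expansions and using continuity shows that the $f_i$ are uniformly Hölder of order $\alpha$. This implies (7). □

### 3.2 Sharpness

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$.

**Theorem 3** *(a) Let $\omega$ be a modulus with $\limsup_{\delta\to0}\omega(\delta)\log(1/\delta)=\infty$. There is a symmetric additive functional satisfying (5) and $|f(x)-f(y)|\le\omega(|x-y|)$, and there is a distribution $P$, such that*
$$F(P)=0\qquad\text{and}\qquad\limsup_{n\to\infty}\widehat F_n=\infty\quad\text{a.s.}\tag{9}$$

*(b) For every $P$ with infinite support, there is a symmetric additive functional, with continuous $f$ satisfying (5), for which (9) holds.*

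By Corollary 1 and Theorem 2(a), the plug-in estimates of these functionals converge in every $L^s$ wherever $F$ is finite. In particular they satisfy (2) for all distributions. Theorems 2 and 3 together give the following.

**Corollary 3** *Let $\omega$ be a modulus. Weak universal consistency of the plug-in estimate implies strong universal consistency, for all additive functionals whose summands have the common modulus $\omega$, if and only if $\omega(\delta)=O(1/\log(1/\delta))$ as $\delta\to0$.*

The idea of the construction is to give $f$ a spike of height $h$ at fractions whose numerator is divisible by a large integer $r$. At a fixed time, a given count is unlikely to be a positive multiple of $r$, so the spikes contribute little on average. But if we wait for about $r^K$ steps, $K$ chosen counts become divisible by $r$ *simultaneously*, and the estimate rises to $Kh$. Resolving the denominators that occur during this wait takes spikes of width $\delta=e^{-O(K)}$. Thus $Kh$ can be made large when $\omega(\delta)\log(1/\delta)$ is large.

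For integers $r\ge2$, $Q\ge1$ and for $0<x\le1$, define
$$S(r,x,Q)=\big\{j/n\in[x,1]:\ 1\le n\le Q,\ \ j\equiv0,\ n\equiv1\pmod r\big\}.$$
If $l/m=j/n$ is in this set, then $ln=jm$, so $r$ divides $l$. Thus *every* way of writing such a fraction has numerator divisible by $r$.

**Lemma 4** *Let $Q\ge\max\{r,1/x\}$ and $S\subset S(r,x,Q)$. There is a function $\psi:[0,1]\to[0,1]$, Lipschitz with constant $Q^{15}$, such that:*

*(i) $\psi=1$ on $S$, and $\psi=0$ at all points at distance at least $Q^{-7}$ from $S$;*

*(ii) $\psi(0)=0$, and $\psi(1/N)=0$ for every integer $N\ge1$;*

*(iii) for all $n\ge1$ and $0\le y\le1/2$,*
$$B_n\psi(y)\le8\psi(y)+\frac{112\,y}{x\sqrt r}.$$

Triangular spikes would violate (iii) at their feet. Our spikes decay like $|u|^{-1/2}$, the standard example of a Muckenhoupt $A_1$ weight [13].

**Lemma 5** *Let $I$ be a set of $K$ symbols with $P(I)\le1/2$ and $p(i)\ge4x$ for all $i\in I$, and let $Q$ be even. With probability at least*
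$$1-\frac{(K+1)r^{K+2}}{Qx},$$
*there is an $n\in[Q/2,Q]$ such that $p_n(i)\in S(r,x,Q)$ for all $i\in I$.*

PROOF OF THEOREM 3. In both parts we shall choose, for each $k\ge1$, a height $h_k>0$ and parameters $I_k,K_k,x_k,r_k,Q_k$ as in Lemma 5, so that
$$(K_k+1)r_k^{K_k+2}\le2^{-k}Q_kx_k,\tag{10}$$
$$K_kh_k\ge k,\qquad\sum_kh_k<\infty,\qquad\sum_k\frac{h_k}{x_k\sqrt{r_k}}<\infty.\tag{11}$$
Note that (10) implies $Q_k\ge\max\{r_k,1/x_k,2^k\}$. Let $\psi_k$ be given by Lemma 4 for the set $S_k=S(r_k,x_k,Q_k)$, with parameters $r_k$, $x_k$ and some $Q\ge Q_k$. Put
$$f=\sum_kh_k\psi_k.$$

This function is continuous and $f(0)=0$. It satisfies (5) on $[0,1/2]$ by Lemma 4(iii) and (11), and on $(1/2,1]$ because it is bounded. By Lemma 5, (10) and the Borel–Cantelli lemma, a.s. for all large $k$ there is an $n\ge Q_k/2$ with
$$\widehat F_n\ge\sum_{i\in I_k}h_k\psi_k(p_n(i))=K_kh_k\ge k.$$
It remains to choose the parameters and to check the other properties.

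(a) Fix $k$ and let $r_k=64^k$. For $Q$ a power of 2, set
$$h=2^{-k}\omega(Q^{-15}),\qquad K=\lceil k/h\rceil,\qquad x=2^{-k-2}/K.$$
Since $\omega$ is monotone, the hypothesis implies that $\omega(Q^{-15})\log Q\to\infty$ along some sequence of powers of 2. Along this sequence $K=o(\log Q)$, and so $(K+1)r_k^{K+2}/x=Q^{o(1)}$. Hence some $Q=Q_k$ satisfies (10). Let $h_k,K_k,x_k$ be the corresponding values. Then (11) holds, since
$$\frac{h_k}{x_k\sqrt{r_k}}=4^{1-k}K_kh_k\le4^{1-k}\big(k+\omega(1)\big).$$

Use $Q=Q_k$ in Lemma 4, and write $\delta_k=Q_k^{-15}$. By the concavity and monotonicity of $\omega$,
$$|f(y)-f(y')|\le\sum_k2^{-k}\omega(\delta_k)\min\{1,|y-y'|/\delta_k\}\le\omega(|y-y'|).$$
Finally, partition $\mathcal X$ into sets $I_k$ of sizes $K_k$, and give each symbol of $I_k$ the probability $4x_k=1/(2^kK_k)$. These probabilities sum to one, and $F(P)=0$ by Lemma 4(ii).

(b) Let $h_k=2^{-k}$ and $K_k=k2^k$. Let $I_k$ be a set of $K_k$ symbols of positive probability with $P(I_k)\le1/2$, and let $x_k=\frac14\min_{I_k}p(i)$. Take $r_k\ge x_k^{-2}$ larger than the reduced numerators of the finitely many rational $p(i)\ge x_k$. Take an even $Q_k$ satisfying (10). Then (11) holds, and no $p(i)$ belongs to $S_k$.

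Since $p(i)\to0$, the set $\{p(i)\}$ is at positive distance from the finite set $S_k$. Using a large enough $Q$ in Lemma 4, we get $\psi_k(p(i))=0$ for all $i$. Hence $F(P)=0$. □

**Remark.** These failures are specific to the plug-in estimate. Let $M_n\to\infty$ so slowly that $\sum_{i\le M_n}\sup_{|x-y|\le n^{-1/3}}|f_i(x)-f_i(y)|\to0$. By (8), the truncated estimate $\sum_{i\le M_n}f_i(p_n(i))$ is strongly universally consistent. We do not have an explicit analogue of (3) for strong consistency of $\widehat F_n$ with arbitrary continuous summands.

## 4 Entropy Estimation: Logarithmic Tails

There is no universal rate for entropy estimation [1, Theorem 4]. Under a bound on the $s$th moment of $-\log p(X)$, $s>1$, the plug-in estimate $\widehat H_n$ has error $O(1/\log^{s-1}n)$, and there are minimax lower bounds of this order; see Wyner and Foster [17] and Cohen et al. [5]. Rates for lighter tails are studied in [1, Theorem 7] and [15].

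Here we consider the class of [1, Corollary 5(b)]. Fix $q>2$ and put
$$w_i=\frac1{i\log^qi}\quad(i\ge2),\qquad a_n=\frac1{\log^{q-1}n}.$$
Fix constants with $0\le c_1<c_2$ and $c_1\sum_iw_i<1$; this is what we mean by a nondegenerate class. Let
$$\mathcal D=\{P:\ c_1w_i\le p(i)\le c_2w_i\ \text{ for all }i\ge2\}.$$
Estimates may depend on $q,c_1,c_2$. An estimate is *label-invariant* if it is unchanged when a permutation of $\mathcal X$ is applied to the sample.

Let $E_k$ be the error of best uniform approximation of $\phi(x)=-x\log_2x$ on $[c_1,c_2]$ by polynomials of degree at most $k$. Define
$$\gamma=\frac1{q-1}\sum_{k=1}^\infty E_k\left[\Big(\frac k{k+1}\Big)^{q-1}-\Big(\frac{k-1}k\Big)^{q-1}\right]\in(0,\infty).$$

**Theorem 4** *Under the above assumptions on $q,c_1,c_2$:*

*(a)* Minimax error. *As $n\to\infty$,*
$$\inf_{H_n}\sup_{P\in\mathcal D}\mathbf E|H_n-H|=\frac{\gamma+o(1)}{\log^{q-1}n}.$$

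*(b)* Individual lower bound. *For any sequence of estimates $\{H_n\}$, there is a single $P\in\mathcal D$ with*
$$\limsup_{n\to\infty}\ \log^{q-1}n\ \mathbf E|H_n-H|\ge\gamma.$$

*(c)* Label-invariant estimates. *If the infimum in (a) is restricted to label-invariant estimates, it is $\Theta(1/\log^{q-2}n)$. The plug-in estimate attains this order.*

The proof pairs polynomial approximation with priors whose moments match. This method is due to Lepski, Nemirovski and Spokoiny [12]. Cai and Low [4] used it to obtain an exact constant in a Gaussian problem, and it was applied to entropy on finite alphabets in [11][16]. In our problem every degree contributes to the leading term. For the symbols between $n^{(k+1)/k}$ and $n^{k/(k-1)}$, the sample reveals the first $k$ weighted moments of the ratios $p(i)/w_i$, and no others.

Let $t_k=k/(k+1)$ and $J_n(u,v)=\{i:n^{1/v}<i\le n^{1/u}\}$, with $n^{1/0}=\infty$. Comparison with an integral gives, uniformly in $0\le u<v\le2$,
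$$\sum_{i\in J_n(u,v)}w_i=\frac{v^{q-1}-u^{q-1}}{q-1}\,a_n+O(n^{-1/2}).\tag{12}$$
We also use the identity
$$\phi(p(i))=p(i)\log_2(1/w_i)+w_i\,\phi\big(p(i)/w_i\big).\tag{13}$$

PROOF OF THEOREM 4. *Upper bound in (a).* Fix an integer $K\ge1$ and $0<\eta<t_K-t_{K-1}$. Let
$$A_0=\{i\le n^{1/(1+\eta)}\},\qquad A_k=J_n(t_{k-1}+\eta,\,t_k)\quad(1\le k\le K),$$
and let $R$ be the set of remaining symbols. By (13),
$$H=\sum_{A_0}\phi(p(i))+\sum_{i\notin A_0}p(i)\log_2\frac1{w_i}+\sum_{k=1}^K\sum_{A_k}w_i\phi\Big(\frac{p(i)}{w_i}\Big)+\sum_Rw_i\phi\Big(\frac{p(i)}{w_i}\Big).$$
We estimate the four terms separately. Call an error *negligible* if its $L^1$ norm is $O(n^{-c})$ for some $c>0$, uniformly over $\mathcal D$.

In the first term substitute $p_n$ for $p$. Since $\phi$ is Hölder of every order $\beta<1$, the expected error is at most a constant times
$$\sum_{A_0}(p(i)/n)^{\beta/2}\le|A_0|^{1-\beta/2}n^{-\beta/2}.$$
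This is negligible when $\beta$ is close to 1.

The second term is the mean of a known function of $X_1$. For $1<s<\min\{2,q-1\}$, the $s$th moment of this function is bounded uniformly in $n$ and $P\in\mathcal D$. By the von Bahr–Esseen inequality [3], the sample mean has $L^1$ error $O(n^{1/s-1})$, which is negligible.

In the third term, replace $\phi$ on $A_k$ by its best polynomial approximation of degree at most $k$. This costs at most $E_k\sum_{A_k}w_i$. It leaves us to estimate $\sum_{A_k}w_i^{1-j}p(i)^j$ for $1\le j\le k$. We use the $U$-statistic of order $j$ whose kernel equals $w_i^{1-j}$ when all its arguments equal the same $i\in A_k$, and equals zero otherwise. It is unbiased. By Hoeffding's formula [10], its variance is at most a constant times
$$\sum_{l=1}^jn^{-l}\sum_{A_k}w_i^{2-2j}p(i)^{2j-l}=O\Big(\sum_{l=1}^jn^{-l}\big(\min_{A_k}w_i\big)^{1-l}\Big).$$
The $l$th term on the right is $n$ to the power $-l\,[1-t_{l-1}/(t_{k-1}+\eta)]+o(1)$. Since $l\le k$, this error is negligible too.

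We estimate the last term by zero. By (12), $\lim_na_n^{-1}\sum_Rw_i$ tends to zero if we let $\eta\to0$ and then $K\to\infty$. Also by (12), $\sum_kE_k\sum_{A_k}w_i\le(\gamma+o(1))a_n$. This proves the upper bound.

*Lower bounds in (a) and (b).* By the duality between approximation and moment matching [12][4][16], there are probability measures $\nu_k^+,\nu_k^-$ on $[c_1,c_2]$ which have the same moments of orders $1,\dots,k$ and satisfy
$$\int\phi\,d\nu_k^+-\int\phi\,d\nu_k^-=2E_k.$$

Take integers $n_j$ with $n_1$ large and $n_{j+1}>n_j^{j+2}$. The sets $V_j=J_{n_j}(1/(j+2),t_j)$ are then disjoint. Split $V_j$ into the blocks
$$V_{j,k}=V_j\cap J_{n_j}(t_{k-1},t_k),\qquad1\le k\le j.$$
We draw a random $P$ as follows. Choose independent fair signs $\sigma_j$. Given the signs, let $p(i)=w_i\theta_i$ for $i\in V_{j,k}$, where the $\theta_i$ are independent with law $\nu_k^{\sigma_j}$. Let $p(i)=c_1w_i$ for all other $i\ge2$, and put the remaining mass on the symbol 1. Because $c_1\sum w_i<1$ and $n_1$ is large, we always have $P\in\mathcal D$ and $p(1)\ge\rho_0$, for a constant $\rho_0>0$.

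Fix $j$, write $n=n_j$, and condition on all $p(i)$ with $i\notin V_j\cup\{1\}$. The estimates below hold as $j\to\infty$, uniformly in this conditioning.

We first compare the entropies. The mean of $p(1)$ is the same for both values of $\sigma_j$. Given $\sigma_j$, both $p(1)$ and $\sum_{V_j}\phi(p(i))$ have variance $O(\sum_{i>n}w_i^2\log^2i)=O(1/n)$. Thus there are numbers $h_\pm$ with $\mathbf E\{|H-h_\pm|\mid\sigma_j=\pm\}=O(n^{-1/2})$. By (13) and (12) they may be chosen so that
$$h_+-h_-=2\sum_{k\le j}E_k\sum_{V_{j,k}}w_i=(2\gamma+o(1))a_n.\tag{14}$$

Next we compare the laws of the sample. Merge $V_j\cup\{1\}$ into one symbol, whose probability $\rho\ge\rho_0$ is fixed. The law of the merged sample does not depend on $\sigma_j$ or on the $\theta_i$, $i\in V_j$. Given the merged sample, with $N\le n$ occurrences of the new symbol, the counts on $V_j$ are a sufficient statistic. By Lemma 2, for each value of the $\theta_i$, these counts are within total variation distance $O(a_n)$ of independent Poisson variables with means $\lambda_i\theta_i$, where $\lambda_i=Nw_i/\rho$.

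For $i\in V_{j,k}$ we have $2c_2\lambda_i\le1$. Expanding the exponential and using the $k$ matching moments,
$$\sum_{l\ge0}\left|\int e^{-\lambda_i\theta}\frac{(\lambda_i\theta)^l}{l!}\,d(\nu_k^+-\nu_k^-)\right|\le\sum_{m>k}\frac{(2c_2\lambda_i)^m}{m!}\le(2c_2\lambda_i)^{k+1}.$$
Every $i\in V_{j,k}$ exceeds $n^{(k+1)/k}$, so $\sum_{V_{j,k}}(n/i)^{k+1}\le2$. The total variation distance between the laws of the sample under $\sigma_j=+$ and $\sigma_j=-$ is therefore at most
$$O(a_n)+2\sum_{k\ge1}\Big(\frac{2c_2}{\rho_0\log^qn}\Big)^{k+1}=o(1).\tag{15}$$

Consider the bounded loss $\ell(u,v)=\min\{|u-v|/a_n,\,2\gamma\}$, which is a metric. By (14), $\ell(u,h_+)+\ell(u,h_-)\ge2\gamma-o(1)$ for all $u$. Let $L_j(P)$ be the expectation of $\ell(H_n,H(P))$ when the sample is drawn from $P$. By (15) and the concentration of $H$ near $h_\pm$, the average over our random $P$ satisfies
$$\mathbf EL_j(P)\ge\gamma-o(1).$$
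Since $L_j\le2\gamma$, Fatou's lemma gives $\mathbf E\limsup_jL_j(P)\ge\gamma$. Hence some $P\in\mathcal D$ has $\limsup_jL_j(P)\ge\gamma$, which proves (b). The $n_j$ can be taken from any prescribed infinite set, so the lower bound in (a) follows as well.

*Part (c).* It is shown in [1, Sections 2 and 4.2] that $\mathbf{Var}(\widehat H_n)=O(n^{-1}\log^2n)$ and
$$0\le H-\mathbf E\widehat H_n\le\sum_ip(i)\log_2\Big(1+\frac1{np(i)}\Big).$$
On $\mathcal D$, the terms with $i\le\sqrt n$ contribute $O(n^{-1/2})$. The others contribute $O(\sum_{i>\sqrt n}w_i\log i)=O(a_n\log n)$. This gives the upper bound.

For the lower bound let $U$ and $U'$ be the sets of integers in $(n^3,n^4]$ and $(n^5,n^6]$. Let $m=(c_2-c_1)\sum_{U'}w_i=\Theta(a_n)$. Start from the distribution with $p(i)=c_1w_i$ for all $i\ge2$. Form $P$ by moving mass $m$ from the symbol 1 to $U$, in proportion to $w_i$, and form $P'$ by moving it to $U'$ instead. For large $n$ both lie in $\mathcal D$, and (13) gives
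$$H(P')-H(P)\ge m\log_2n-O(a_n).$$

Couple the two samples so that they fall in $U\cup U'$ at the same times and agree at all other times. With probability $1-O(1/n)$, neither sample repeats a symbol of $U\cup U'$. The samples then differ only by a relabeling, and a label-invariant estimate takes the same value on both. Its expected error is thus $\Omega(a_n\log n)$ under $P$ or under $P'$. □

## Appendix

PROOF OF LEMMA 1. For fixed $M$, continuity and the strong law give $\sum_{i\le M}f_i(p_n(i))\to\sum_{i\le M}f_i(p(i))$ a.s. The sum of the remaining terms of $\widehat F_n$ is at least $T_{n,M}$, and equals it whenever $T_{n,M}<1$. All the claims follow on letting $M\to\infty$. (The first claim is contained in [1, Lemma 5].) □

PROOF OF LEMMA 2. Given their sums, $N$ and $N'$ have the same law. So it suffices to bound the ratio of the Binomial$(n,m)$ and Poisson$(nm)$ probabilities of each $k\le n$. With $v(t)=\log\frac{1-t/n}{1-m}$, the logarithm of this ratio is
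$$\sum_{j=0}^{k-1}v(j)+n\log(1-m)+nm=\sum_{j=0}^{k-1}v(j)-\int_0^{nm}v(t)\,dt.$$
Since $v$ is decreasing and $v(nm)=0$, this is at most $v(0)=-\log(1-m)$. □

PROOF OF LEMMA 3. Put $g_i(j)=0$ for $j>n$, and let $W'=\sum_Ig_i(N_i')$. By Lemma 2, $\mathbf P\{W'\le\eta\}\ge3/4$.

Suppose some finite partial sum of $W'$ had mean $\nu>\mu$. Its variance is at most $b\nu$. By Chebyshev's inequality it would be at most $\nu/2$ with probability at most $4b/\nu<1/2$. This is impossible, since $\eta<\nu/2$. Therefore $\mathbf EW'\le\mu$.

By independence and convexity, $\mathbf Ee^{\lambda W'}\le\exp\{\mu(e^{\lambda b}-1)/b\}$ for $\lambda\ge0$. For $t\ge\mu$, the choice $e^{\lambda b}=t/\mu$ gives $\mathbf P\{W'\ge t\}\le(e\mu/t)^{t/b}$. For $t<\mu$ this bound is trivial. Now apply Lemma 2 once more. □

PROOF OF LEMMA 4. Let $\delta=Q^{-13}$, and define
$$\kappa(u)=\min\{1,(\delta/|u|)^{1/2}\},\qquad\Psi(y)=\sum_{s\in S}\kappa(y-s),\qquad\psi=\min\{1,\,2[\Psi-1/Q]_+\}.$$
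We have $|S|\le Q^2$, and $\kappa$ is Lipschitz with constant $1/(2\delta)$. So $\psi$ is Lipschitz with constant $Q^{15}$. On $S$ we have $\Psi\ge1$. At distance at least $Q^{-7}$ from $S$ we have $\Psi\le Q^2Q^{-3}=1/Q$. This proves (i), and shows that $\psi=0$ on $[0,x/2]$.

A fraction with denominator at most $Q^6$ either belongs to $S$ or is at distance at least $Q^{-7}$ from it. Hence
$$n\le Q^6\ \text{ and }\ \psi(l/n)>0\quad\Longrightarrow\quad r\mid l\ \text{ and }\ l/n\ge x.\tag{16}$$
This gives $\psi(1/N)=0$ for $N\le Q^6$. For larger $N$ we have $1/N\le x/2$, so (ii) holds.

For (iii) we use two standard facts. The binomial probabilities are unimodal, with a mode within distance 1 of the mean. The largest of them is at most the reciprocal of the standard deviation. Fix $y\le1/2$.

*Case 1: $n\le Q^6$.* By (16), $\psi(l/n)\le(l/(nx))\,I_{\{r\mid l\}}$. With $Y$ a Binomial$(n-1,y)$ variable, it follows that
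$$B_n\psi(y)\le\frac yx\,\mathbf P\{r\mid Y+1\}.$$
If $\mathbf EY\le r/4$, the last probability is at most $\mathbf P\{Y\ge r/2\}\le4/r$, by Chebyshev's inequality.

Otherwise $\mathbf{Var}(Y)\ge r/8$, so every value of $Y$ has probability at most $\sqrt{8/r}$. Among the integers congruent to $-1$ modulo $r$, set aside the nearest on each side of the mode. For each of the others, consider the $r$ consecutive integers starting there and running toward the mode. By unimodality its probability is at most their average probability, and these blocks are disjoint. So $\mathbf P\{r\mid Y+1\}\le1/r+2\sqrt{8/r}$.

In both situations $B_n\psi(y)\le7y/(x\sqrt r)$.

*Case 2: $n>Q^6$ and $y\le x/4$.* Since $\psi=0$ on $[0,x/2]$, Chebyshev's inequality gives
$$B_n\psi(y)\le\frac{16y}{nx^2}\le\frac{16y}{x\sqrt r}.$$

*Case 3: $n>Q^6$ and $y>x/4$.* Let $\pi(l)$ be the Binomial$(n,y)$ probabilities, and let $\pi^*$ be the largest. Since $ny(1-y)\ge Q^5/8$, we have $\pi^*\le3Q^{-5/2}$. We claim that for every $s$,
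$$\sum_l\pi(l)\,\kappa(l/n-s)\le8\kappa(y-s)+2\pi^*.\tag{17}$$

We may assume $d=|y-s|>0$. The terms with $|l/n-s|\ge d/2$ contribute at most $\kappa(d/2)\le\sqrt2\,\kappa(d)$. The other terms have $|l-ny|>nd/2$. For these, with $l^*$ the mode, unimodality gives
$$\pi(l)\le\frac1{|l-l^*|+1}\le\frac1{|l-ny|}\le\frac2{nd}.$$
Among them, the points $l/n$ nearest to $s$ on either side contribute at most $2\pi^*$ in total. Over the rest, the sum of $\kappa(l/n-s)$ is at most
$$2n\int_0^{d/2}\kappa(u)\,du\le2nd\,\kappa(d/2)\le2\sqrt2\,nd\,\kappa(d),$$
because $\kappa(u)$ is nonincreasing and $\sqrt u\,\kappa(u)$ is nondecreasing for $u>0$. Since $5\sqrt2<8$, this proves (17).

Summing (17) over $s\in S$ gives $B_n\Psi(y)\le8\Psi(y)+6Q^{-1/2}$. If $\psi(y)=1$, then (iii) is trivial. Otherwise $\Psi(y)\le\psi(y)/2+1/Q$. As $\psi\le2\Psi$ and $Q\ge r$, we obtain
$$B_n\psi(y)\le8\psi(y)+\frac{16}Q+\frac{12}{\sqrt Q}\le8\psi(y)+\frac{28}{\sqrt r}\le8\psi(y)+\frac{112\,y}{x\sqrt r}.\qquad\square$$

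PROOF OF LEMMA 5. Record modulo $r$ the counts of the $K$ symbols of $I$, together with the total count of all other symbols. This is an irreducible random walk on $\mathbb Z_r^{K+1}$, in which each unit vector $e$ is a step with probability at least $4x$.

The stationary law is uniform, so the mean return time to $0$ is $r^{K+1}$. Conditioning on the first step shows that the mean passage time from $e$ to $0$ is at most $r^{K+1}/(4x)$. By translation invariance, the same bound holds for the passage from any $z$ to $z-e$. Any state can be reached from any other by at most $(K+1)r$ such passages. By Markov's inequality, the walk therefore visits $(0,\dots,0,1)$ at some time $n\in[Q/2,Q]$, except with probability at most $(K+1)r^{K+2}/(2Qx)$. At such a time $n\equiv1\pmod r$, and all the counts in $I$ are divisible by $r$.

At time $Q/2$, each count in $I$ has mean at least $2Qx$. By Chebyshev's inequality it is less than $Qx$ with probability at most $2/(Qx)$. So, except with probability at most $2K/(Qx)$, we have $p_n(i)\ge x$ for all $i\in I$ and all $n\in[Q/2,Q]$. The lemma follows, since $2K\le(K+1)r^{K+2}/2$. □
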